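# A Short Proof of a Corrected Separation Theorem for Random Embedding Machines

Claude

*Autonomous unpublished manuscript*

Baram's separation theorem asserts that a local relative cluster of degree $\epsilon$ is, with probability greater than $(1-P)^2$, made linearly separable from the other class by more than $2\ln(1/P)/\epsilon^2$ random threshold units. We show that the theorem is false as printed, even for the embedding rule proposed with it, so it cannot be proved in that form. Two changes make it true. The output threshold must depend on the cluster, and $\ln(M'M^-)/\epsilon^2$ units must be added, where $M'$ and $M^-$ are the sizes of the two sets. We prove the corrected theorem in a few lines, with the better probability $1-P$. The proof rests on the binomial theorem and the Cauchy–Schwarz inequality and invokes no tail bound. Neither coefficient in the resulting number of units can be lowered.

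## 1 Introduction

A layer of random threshold units can turn a nonlinear classification problem into a linear one. The idea is due to Rosenblatt (1958) and was tested by Gallant and Smith (1987). Baram (2001) offered an explanation in terms of local relative clusters, whose points are cut off from a reference point less often than the points of the other class. His main result, theorem 1 of that paper, gives a number of units after which a simple vote separates such a cluster. Separation by random rectified linear units has since been established under metric assumptions on the classes (Dirksen, Genzel, Jacques, & Stollenwerk, 2022; Ghosal, Mahankali, & Sun, 2022). Those results concern particular weight distributions, whereas Baram's allows any.

Baram's argument has three gaps. It applies Chernoff's bound to the nearest and farthest embedded points as though they had been chosen before the units were drawn. It converts Hamming distances to inner products incorrectly. It also treats as independent two events determined by the same units. The first two gaps affect the statement itself, as section 5 shows. We know of no earlier correction.

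The simplest repair known to us is to apply the Chernoff–Hoeffding inequality (Hoeffding, 1963) to every point and add the failure probabilities. This argument is familiar from nearest-neighbor search (Kushilevitz, Ostrovsky, & Rabani, 2000). All of its difficulty lies in the cited inequality, which bounds a binomial tail at a prescribed point.

We observe that the point need not be prescribed. If the threshold is placed where two binomial histograms cross, their tails join into one sum that is easy to bound. This device is the classical bound of Bhattacharyya (1943) on the Bayes error of a test (Kailath, 1967; Hellman & Raviv, 1970), which we derive in place, with the sizes of the two sets acting as prior weights. Our contribution is this application of it, together with the counterexamples and the matching lower bound.

## 2 Clusters and Their Binary Representations

Let $U'$ and $U^-$ be disjoint, finite, nonempty subsets of $R^n$, of sizes $M'$ and $M^-$, and let $u^*\in R^n$. An *embedding rule* is a probability law for a unit $h:R^n\to\{\pm1\}$. A hyperplane unit has $h(u)=1$ exactly when $(v,u)\ge b$, but any other surface is allowed. Write

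$$p(u)=\Pr\{h(u)\ne h(u^*)\}.$$

Following Baram, we call $U'$ *locally relatively clustered of degree $\epsilon>0$ at $u^*$ with respect to $U^-$* if each value of $p$ on $U^-$ exceeds each value on $U'$ by at least $\epsilon$. Equivalently, there are $\alpha,\beta\in[0,1]$ with

$$p\le\alpha \text{ on } U',\qquad p\ge\beta \text{ on } U^-,\qquad \beta-\alpha=\epsilon. \tag{2.1}$$

One may take $\alpha=\max_{U'}p$.

Draw $N$ units independently. The *internal representation* of $u$ is $x(u)=(h_1(u),\dots,h_N(u))$. Let $x^*=x(u^*)$, and let $X'$ and $X^-$ be the images of $U'$ and $U^-$. The Hamming distance $d(u)$ between $x(u)$ and $x^*$ is binomial with parameters $N$ and $p(u)$, and

$$(x^*,x(u))=N-2d(u). \tag{2.2}$$

The distances of different points may depend on one another in any way.

## 3 Linear Separation of an Embedded Cluster

Throughout, $0<P<1$. Proofs are given in the appendix.

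**Theorem 1.** *If condition 2.1 holds and*

$$N>\frac{2\ln(1/P)+\ln(M'M^-)}{\epsilon^2}, \tag{3.1}$$

*then there are numbers $\theta$ and $\delta>0$, depending only on $\alpha,\beta,N,M'$, and $M^-$, such that, with probability greater than $1-P$, both*

$$(x^*,x)-\theta N\le-\delta N\quad\text{for all }x\in X^- \tag{3.2}$$

*and*

$$(x^*,x)-\theta N\ge\delta N\quad\text{for all }x\in X'. \tag{3.3}$$

Baram's statement has the same clustering hypothesis and the same weight vector $x^*$. It has $\theta=0.5$, the smaller probability $(1-P)^2$, and, in place of condition 3.1,

$$N>\frac{2\ln(1/P)}{\epsilon^2}. \tag{3.4}$$

His value of $N$ is valid if the words "for all" are moved outside the probability. Applying theorem 1 to one point from each set, with $\alpha$ and $\beta$ unchanged, gives the following.

**Corollary 1.** *Under conditions 2.1 and 3.4, there are $\theta$ and $\delta>0$, depending only on $\alpha,\beta$, and $N$, such that any given point of $U^-$ and any given point of $U'$ jointly satisfy their inequalities in equations 3.2 and 3.3 with probability greater than $1-P$.*

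In particular, the expected fraction of misclassified points is below $P$, however large the two sets are. Guarantees of this average kind are standard in learning with similarity functions (Balcan & Blum, 2006).

Like the original statement, theorem 1 asks only for some positive $\delta$. A margin proportional to $N$ is available without additional units.

**Theorem 2.** *In theorem 1, and hence in corollary 1, $\delta$ can be chosen to depend on $\epsilon$ alone.*

## 4 The Bound and Its Proof

**4.1 On the Number of Units.** The proof of theorem 1 bounds the failure probability by

$$\sqrt{M'M^-}\,(1-\epsilon^2)^{N/2}. \tag{4.1}$$

For sets of equal size, little is lost in this estimate.

**Theorem 3.** *For every $0<\epsilon<1$ and $M\ge1$, there are sets with $M'=M^-=M$ and a hyperplane rule satisfying condition 2.1 such that, for every even $N$ and every $\theta$ fixed in advance, the probability that equations 3.2 and 3.3 hold for some $\delta>0$ is at most*

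$$\left(1-\frac{(1-\epsilon^2)^{N/2}}{N+1}\right)^{M}. \tag{4.2}$$

*Consequently, theorem 1 fails if either the coefficient of $\ln(1/P)$ or that of $\ln(M'M^-)$ is lowered, even when $1-P$ is weakened to $(1-P)^2$.*

**4.2 Comparison with the Tail-Bound Argument.** The usual argument puts the threshold at Hamming distance $N(\alpha+\beta)/2$ and estimates the two tails separately. Written out in the usual way, it applies Markov's inequality to an exponential moment, bounds that moment for a coin of arbitrary bias (Hoeffding's lemma, a second-derivative estimate), and optimizes a free parameter. Mulzer (2018) surveys other routes to the tail bound.

Section A.1 needs none of these steps and never estimates a single tail. Its only calculation, equation A.1, uses the fact that the smaller of two nonnegative numbers is at most their geometric mean, then the binomial theorem, then Cauchy–Schwarz in the plane. The result is also stronger. The usual argument bounds the failure probability by $(M'+M^-)e^{-\epsilon^2N/2}$, which is always more than twice expression 4.1.

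## 5 Counterexamples

Both examples use Baram's own embedding rule, which picks $w\in U^-$ uniformly and takes the perpendicular bisector of $u^*$ and $w$. In both, $u^*=0$ and $U'=\{0\}$, so $p=0$ on $U'$. The bisector for $w$ cuts $u$ off from $u^*$ exactly when $(w,u)\ge\|w\|^2/2$. We write $e_j$ for the standard basis vectors.

**5.1 Example 1: The Threshold Must Depend on the Cluster.** Let $U^-=\{e_1,\dots,e_m\}$. Each bisector cuts off exactly one of these points, so the clustering degree is $1/m$ and $\sum_j d(e_j)=N$. Some $e_j$ therefore has $d(e_j)\le N/m$, that is,

$$(x^*,x(e_j))\ge(1-2/m)N.$$

For $m=5$, equation 3.2 with $\theta=0.5$ fails with probability 1, for every $N$. No other constant can replace $0.5$, since equations 3.2 and 3.3 force $1-2/m<\theta<1$ and $m$ is arbitrary.

**5.2 Example 2: No Bound in Terms of $\epsilon$ and $P$ Alone Suffices.** Given any $N\ge1$, let $q=N+1$. For each word $s\in\{1,\dots,q\}^q$, put in $U^-$ the point

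$$u_s=\left(\sqrt{q-1},\,e_{s_1},\dots,e_{s_q}\right)\in R^{1+q^2}.$$

If $s$ and $s'$ agree in $A$ positions, then $(u_s,u_{s'})=q-1+A$, while $\|u_s\|^2/2=q-1/2$. The bisector for $u_s$ thus cuts off $u_{s'}$ exactly when the two words agree somewhere. Hence $p=1-(1-1/q)^q>1/2$ throughout $U^-$, and the clustering condition holds with $\epsilon=1/2$.

Whichever $N$ words are drawn, some letter is unused in each position. A word made of such letters is cut off by none of the $N$ bisectors, so its internal representation is $x^*$. With probability 1, then, $X'$ and $X^-$ intersect, and no classifier of any kind separates them. The dimension grows with $N$ here, so the example does not exclude bounds that depend on $n$.

## 6 Conclusion

The separation theorem for random embedding machines does not hold as first stated. With an adjusted threshold, its original number of units suffices for any given pair of points, and a further $\ln(M'M^-)/\epsilon^2$ units suffice for all points at once. Both facts follow from a single estimate of the overlap of two binomial histograms.

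## Appendix

**A.1 Proof of Theorem 1.** For $k=0,\dots,N$, let

$$a_k=M'\binom Nk\alpha^k(1-\alpha)^{N-k},\qquad b_k=M^-\binom Nk\beta^k(1-\beta)^{N-k}.$$

Since $\alpha<\beta$, the ratio $b_k/a_k\in[0,\infty]$ is nondecreasing in $k$ (ignore any $k$ with $a_k=b_k=0$). So there is $t\in\mathbb Z+\frac12$ with $b_k\le a_k$ for $k<t$ and $a_k\le b_k$ for $k>t$.

Call $u\in U'$ *wrong* if $d(u)>t$, and $u\in U^-$ *wrong* if $d(u)<t$. A binomial variable with parameters $N$ and $p$ can be realized as the number of $N$ independent uniform variables on $[0,1]$ that fall below $p$, and this number grows with $p$. By condition 2.1 and the union bound, the probability that some point is wrong is therefore at most

$$
\begin{aligned}
\sum_{k>t}a_k+\sum_{k<t}b_k
&\le\sum_{k=0}^N\sqrt{a_kb_k}\\
&=\sqrt{M'M^-}\left(\sqrt{\alpha\beta}+\sqrt{(1-\beta)(1-\alpha)}\right)^{N}\\
&\le\sqrt{M'M^-}\,\bigl[(\alpha+1-\beta)(\beta+1-\alpha)\bigr]^{N/2}.
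\end{aligned}
\tag{A.1}
$$

The three steps use the choice of $t$, the binomial theorem, and Cauchy–Schwarz. The last bracket equals $1-\epsilon^2\le e^{-\epsilon^2}$, so the bound is less than $P$ by condition 3.1.

Set $\theta N=N-2t$. By equation 2.2, $(x^*,x(u))-\theta N=2(t-d(u))$, an odd integer. If no point is wrong, equations 3.2 and 3.3 hold with $\delta=1/N$. ∎

**A.2 Proof of Theorem 2.** Since $1-\epsilon^2<e^{-\epsilon^2}$, we can choose $\eta\in(0,\epsilon/2)$ and then $\delta>0$, both depending only on $\epsilon$, so that

$$\rho:=\sqrt{1-(\epsilon-2\eta)^2}<e^{-\epsilon^2/2},\qquad (2/\sqrt\eta)^{\delta}\rho\le e^{-\epsilon^2/2}.$$

If $\delta N\le1$, section A.1 already gives this margin. Suppose that $\delta N>1$.

Replace $\alpha$ and $\beta$ by $\alpha+\eta$ and $\beta-\eta$. The two inequalities in condition 2.1 still hold, and both numbers now lie in $[\eta,1-\eta]$. Define $a_k$ and $b_k$ with these values. Then $b_k/a_k=r^{k-t}$ for some real $t$, where

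$$r=\frac{\beta(1-\alpha)}{\alpha(1-\beta)}\in(1,\eta^{-2}].$$

Put $s=\delta N/2$. For $k>t-s$, we have $a_k=r^{(t-k)/2}\sqrt{a_kb_k}\le\eta^{-s}\sqrt{a_kb_k}$. The same bound holds for $b_k$ when $k<t+s$. As in equation A.1, the probability that $d>t-s$ somewhere on $U'$ or $d<t+s$ somewhere on $U^-$ is at most

$$2\eta^{-s}\sqrt{M'M^-}\,\rho^N\le\sqrt{M'M^-}\left[(2/\sqrt\eta)^\delta\rho\right]^N<P, \tag{A.2}$$

where we used $2\le2^{\delta N}$. Outside this event, equations 3.2 and 3.3 hold with $\theta N=N-2t$. ∎

**A.3 Proof of Theorem 3.** In $R^{2M}$, take $u^*=0$, $U'=\{e_1,\dots,e_M\}$, and $U^-=\{e_{M+1},\dots,e_{2M}\}$. Use the hyperplane $(v,u)=1/2$, where the coordinates $v_j\in\{0,1\}$ are independent, with mean $(1-\epsilon)/2$ for $j\le M$ and $(1+\epsilon)/2$ for $j>M$. Condition 2.1 holds, and the distances $d(e_j)$ are independent. Each equals $N/2$ with probability

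$$\binom N{N/2}2^{-N}(1-\epsilon^2)^{N/2}\ge\frac{(1-\epsilon^2)^{N/2}}{N+1},$$

because the central binomial coefficient is the largest of $N+1$ numbers with sum $2^N$. A point at distance $N/2$ has $(x^*,x)=0$. If $\theta\ge0$, equation 3.3 allows no such point in $U'$. If $\theta\le0$, equation 3.2 allows none in $U^-$. This proves bound 4.2.

Now replace the numerator in condition 3.1 by $2c_1\ln(1/P)+c_2\ln(M'M^-)$, where $c_1,c_2>0$ and $c=\min(c_1,c_2)<1$. Fix $\epsilon$ so small that

$$\kappa:=-\tfrac12\ln(1-\epsilon^2)<\frac{\epsilon^2}{2c},$$

and let $N$ tend to infinity through even values.

If $c=c_1$, take $M=1$ and $P=2e^{-\epsilon^2N/(2c)}$. The modified condition holds. The failure probability is at least $e^{-\kappa N}/(N+1)$, which eventually exceeds $2P$, so the success probability is below $(1-P)^2$.

If $c=c_2$, take $P=1/2$ and the largest $M$ allowed by the modified condition, so that $\ln M=\epsilon^2N/(2c)-O(1)$. Expression 4.2 is then at most $\exp\{-Me^{-\kappa N}/(N+1)\}$, which tends to 0. ∎
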